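# An Inertial Extragradient Method beyond the One-Third Bound for Pseudomonotone Equilibrium Problems with a Two-Sided Lipschitz-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an extragradient method with inertial factor $\theta\in[0,1)$, relaxation $\beta\in(0,1]$ and two stepsizes $\lambda$ and $\mu\lambda$, $0<\mu\le1$, with no summability condition on the inertial term. The problem is a solvable pseudomonotone Lipschitz-type equilibrium problem in a real Hilbert space, under the usual convexity and weak semicontinuity assumptions. Put $\Gamma=\beta(1-\theta+2\theta^2)/(2(1-\theta)^2)$. Suppose also that $f(x,y)+f(y,x)\le c_3\|x-y\|^2$, as holds for monotone bifunctions and for Lipschitz variational inequalities. We prove weak convergence for all small $\lambda$ whenever $\mu\Gamma<1$. Thus a short second step makes every $\theta<1$ admissible without relaxation. For $L$-Lipschitz variational inequalities, every $\lambda<1/L$ and every sequence of inertial factors in $[0,\theta]$ is allowed once $\mu$ is small. Without the additional inequality, the condition for small $\lambda$ is $\Gamma<1$, which for $\beta=1$ means $\theta<1/3$ whatever $\mu$ is. Planar examples show that both thresholds are sharp, apart from the cases of equality.

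**Keywords:** equilibrium problem; pseudomonotone bifunction; Lipschitz-type conditions; inertial extragradient method; weak convergence; variational inequality problems

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathcal K$. The equilibrium problem [1,2] is to

$$\text{find } x^*\in\mathcal K\text{ such that } f(x^*,y)\ge0\quad\forall y\in\mathcal K. \tag{1}$$

Variational inequalities, convex minimization, fixed point problems and Nash equilibria can all be written in this form.

Write $\operatorname{prox}_h(x)=\arg\min_{y\in\mathcal K}\{h(y)+\frac12\|x-y\|^2\}$. Building on Korpelevich [3] and Flåm and Antipin [4], Tran et al. [5] solved (1) with two proximal steps per iteration. Vinh and Muu [6] added inertia. Wairojjana, ur Rehman, Argyros and Pakkaranang [7] then added relaxation and a shorter second step:

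$$\begin{cases}\rho_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\operatorname{prox}_{\lambda_nf(\rho_n,\cdot)}(\rho_n),\qquad z_n=\operatorname{prox}_{\mu\lambda_nf(v_n,\cdot)}(\rho_n),\\ u_{n+1}=(1-\beta_n)\rho_n+\beta_nz_n.\end{cases} \tag{2}$$

Theorem 1 of [7] asserts weak convergence for pseudomonotone Lipschitz-type bifunctions under the cap

$$0\le\theta_n\le\min\Big\{\theta,\frac{\epsilon_n}{\|u_n-u_{n-1}\|}\Big\},\qquad\sum_n\epsilon_n<\infty. \tag{3}$$

The cap reduces the inertial term to a summable perturbation. In addition, the stepsize rule of [7] has to be replaced, because it can lead to a limit that is not a solution (Example 1). We therefore work with a constant stepsize.

Results without a cap go back to Alvarez and Attouch [8], who obtained $\theta<1/3$ for the inertial proximal method. With relaxation $\beta$, the relevant quantity is

$$\Gamma=\frac{\beta(1-\theta+2\theta^2)}{2(1-\theta)^2}. \tag{4}$$

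The condition $\Gamma<1$ appears in Attouch and Cabot [9] and, for firmly quasi-nonexpansive maps, in Maulén, Fierro and Peypouquet [10]. Boţ, Sedlmayer and Vuong [11] require $(1+\lambda L)\Gamma<1$ for the forward-backward-forward method. For $\beta=1$, all these conditions force $\theta<1/3$. Inertial methods for (1) are studied in [12,13]. As far as we know, on general constrained monotone or pseudomonotone problems, a constant $\theta>1/3$ has been reached only by adding an averaging step, as in [11,13,14].

Extragradient methods with two stepsizes appear in [15,16], and momentum versions for unconstrained linear problems appear in [17]. For an unconstrained variational inequality only the product $\beta\mu$ enters (2), so a short second step is simply a relaxation. With constraints this fails. If $f=0$, then $z_n=P_{\mathcal K}(\rho_n)$ for every $\mu$. Hence the map $\rho_n\mapsto z_n$ is in general only firmly quasi-nonexpansive at best, and the theory of [9,10] stops at $\Gamma<1$.

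We show that $\mu$ can nevertheless replace relaxation, and we determine by how much. Under the standing assumptions of Section 2:

- If $f(x,y)+f(y,x)\le c_3\|x-y\|^2$ on $\mathcal K$, the uncapped method converges for small $\lambda$ when $\mu\Gamma<1$. For general $f$ it does so when $\Gamma<1$ (Theorem 1).
- For $L$-Lipschitz variational inequalities, and a wider class of bifunctions, any $\lambda<1/L$ and any sequence $\theta_n\in[0,\theta]$ with $\theta<1$ may be used, provided $\mu$ is small (Theorem 2). For constant inertia and $\beta=1$ the bound on $\mu$ is explicit (Theorem 1(iii)).
- The method can diverge when $\mu\Gamma>1$ in the first class and when $\Gamma>1$ in the general class, however small the stepsize (Theorem 3). In particular, the additional inequality cannot be dropped.

The results concern the range of admissible parameters. We do not claim that large inertia improves the worst-case rate.

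The new ingredient is Lemma 6, which tests the first proximal step against later iterates. The idea of adding subgradient inequalities over several lags so that function values cancel is familiar from the Zames–Falb multipliers used in [18]. The auxiliary sequence in Lemma 5 follows [9].

Section 2 collects assumptions and preliminary facts. Section 3 contains the method and the convergence theorems, Section 4 gives applications, and Section 5 contains the counterexamples.

## 2. Preliminaries

The bifunction $f$ is *monotone* on $\mathcal K$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in\mathcal K$. It is *pseudomonotone* on $\mathcal K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$. Throughout, the solution set $EP(f,\mathcal K)$ of (1) is nonempty and the following conditions hold:

- **(Ψ1)** $f(x,x)=0$ for $x\in\mathcal K$, and $f$ is pseudomonotone on $\mathcal K$.
- **(Ψ2)** $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for $x\in\mathcal E$ and $y,z\in\mathcal K$ (the Lipschitz-type condition [19]).
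- **(Ψ3)** $\limsup_n f(x_n,y)\le f(x,y)$ whenever $x_n,y\in\mathcal K$ and $x_n\rightharpoonup x$.
- **(Ψ4)** $f(x,\cdot)$ is convex and lower semicontinuous on $\mathcal K$ for each $x\in\mathcal E$.

These are the conditions of [7], with (Ψ4) stated for $x\in\mathcal E$ because $\rho_n$ may leave $\mathcal K$. Put

$$\Omega(x,x';y,y')=f(x,y)-f(x,y')-f(x',y)+f(x',y').$$

The next two conditions are assumed only where stated:

- **(Ψ5)** $f(x,y)+f(y,x)\le c_3\|x-y\|^2$ for $x,y\in\mathcal K$, with $c_3\ge0$.
- **(Ψ6)** $\Omega(x,x';y,y')\le L\|x-x'\|\,\|y-y'\|$ for $x\in\mathcal E$ and $x',y,y'\in\mathcal K$.

Condition (Ψ2) already gives $f(x,y)+f(y,x)\ge-(c_1+c_2)\|x-y\|^2$ on $\mathcal K$, and (Ψ5) is the other side of this estimate. Every monotone bifunction satisfies (Ψ5).

Condition (Ψ6) goes back to Antipin [20]. It implies (Ψ2) with $c_1=c_2=L/2$ and (Ψ5) with $c_3=L$. It holds for $f(x,y)=\langle Gx,y-x\rangle+\varphi(y)-\varphi(x)$ whenever $G$ is $L$-Lipschitz, and for the Nash–Cournot bifunctions of [5].

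**Lemma 1** ([21]). *Let $h:\mathcal K\to\mathbb R$ be convex and lower semicontinuous. Then $v=\operatorname{prox}_h(x)$ is well defined, and $h(y)-h(v)\ge\langle x-v,y-v\rangle$ for all $y\in\mathcal K$.*

**Lemma 2.** *Assume (Ψ5) and put $c=\max\{c_1,2c_2+c_3\}$. For $x\in\mathcal E$ and $x',y,y'\in\mathcal K$,*

$$\Omega(x,x';y,y')\le c\big(\|x-y'\|^2+\|x'-y\|^2+\|y-y'\|^2\big). \tag{5}$$

**Proof.** By (Ψ2),

$$\begin{aligned}f(x,y)-f(x,y')&\le f(y',y)+c_1\|x-y'\|^2+c_2\|y-y'\|^2,\\ f(x',y')-f(x',y)&\le f(y,y')+c_1\|x'-y\|^2+c_2\|y-y'\|^2.\end{aligned}$$

Add these inequalities and apply (Ψ5). □

## 3. An Uncapped Inertial Method and Its Convergence Analysis

**Algorithm 1** (Inertial extragradient method with two stepsizes)

**Initialization:** Fix $u_{-1},u_0\in\mathcal E$, $\theta\in[0,1)$, $\beta,\mu\in(0,1]$ and $\lambda>0$. Let $\theta_n\in[0,\theta]$, and let $e_n\in\mathcal E$ satisfy $\sum_n\|e_n\|<\infty$.

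**Step 1:** Put $\rho_n=u_n+\theta_n(u_n-u_{n-1})+e_n$ and $v_n=\operatorname{prox}_{\lambda f(\rho_n,\cdot)}(\rho_n)$.

**Step 2:** Put $z_n=\operatorname{prox}_{\mu\lambda f(v_n,\cdot)}(\rho_n)$ and $u_{n+1}=(1-\beta)\rho_n+\beta z_n$. Increase $n$ by one and repeat.

**Remark 1.** One may take $e_n=0$. The term is included so that the capped inertia (3) is the special case $\theta=0$ of Algorithm 1. If $\beta=1$, then $u_n\in\mathcal K$ for all $n\ge1$. If $v_n=\rho_n$, then $\rho_n$ solves (1) by Lemma 1, so $\|\rho_n-v_n\|$ is a natural residual.

We say that *Algorithm 1 converges* if $\{u_n\},\{\rho_n\},\{v_n\},\{z_n\}$ converge weakly to the same point of $EP(f,\mathcal K)$ and $\sum_n\|\rho_n-v_n\|^2<\infty$. The latter gives $\min_{n\le N}\|\rho_n-v_n\|=o(N^{-1/2})$.

Set $b=\beta/(1-\theta)$ and

$$d_n=u_n-u_{n-1},\quad p_n=\rho_n-v_n,\quad q_n=\rho_n-z_n,\quad r_n=z_n-v_n=p_n-q_n,\quad A_n=\lambda f(v_n,z_n).$$

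Then

$$d_{n+1}=\theta_nd_n+e_n-\beta q_n,\qquad z_n=u_{n+1}-(1-\beta)q_n. \tag{6}$$

By Lemma 1, for all $y\in\mathcal K$,

$$\lambda\big[f(\rho_n,y)-f(\rho_n,v_n)\big]\ge\langle p_n,y-v_n\rangle, \tag{7}$$

$$\mu\lambda\big[f(v_n,y)-f(v_n,z_n)\big]\ge\langle q_n,y-z_n\rangle. \tag{8}$$

For a horizon $N$, define nonnegative numbers $P,Q,D,V$ by

$$P^2=\sum_{n=0}^N\|p_n\|^2,\quad Q^2=\sum_{n=0}^N\|q_n\|^2,\quad D^2=\sum_{n=1}^N\|d_n\|^2+\frac{\|d_{N+1}\|^2}{1-\theta^2},\quad V=\frac Db.$$

The letter $M$ denotes constants that may depend on the run of the algorithm but not on $N$. We write $X\succeq Y$, or $Y\preceq X$, if $X\ge Y-M(1+P+Q)$ for all large $N$. We write $X\simeq Y$ if both $X\succeq Y$ and $Y\succeq X$. Unmarked sums run over $n=0,\dots,N$.

**Lemma 3.** *Put $a_0=\lambda\max\{c_1,c_2\}$. Then*

$$A_n\ge\big(\tfrac12-a_0\big)\big(\|p_n\|^2+\|r_n\|^2\big)-\tfrac12\|q_n\|^2. \tag{9}$$

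*If $a_0\le1/6$, then also*

$$A_n\ge\tfrac12\|r_n\|^2-3\sqrt{a_0}\,\|q_n\|^2. \tag{10}$$

*For every $x^*\in EP(f,\mathcal K)$, we have $\xi_n(x^*):=\langle q_n,z_n-x^*\rangle-\mu A_n\ge0$.*

**Proof.** Inequality (7) with $y=z_n$, together with (Ψ2), gives

$$A_n\ge\langle p_n,r_n\rangle-a_0\big(\|p_n\|^2+\|r_n\|^2\big).$$

This is (9), because $p_n-r_n=q_n$.

If $a_0\le1/6$, the bound $\|p_n\|^2\le2\|q_n\|^2+2\|r_n\|^2$ yields

$$A_n\ge\tfrac12\|r_n\|^2+\langle q_n,r_n\rangle-2a_0\|q_n\|^2. \tag{11}$$

Suppose that $\langle q_n,r_n\rangle<0$. Then (8) with $y=v_n$ gives $A_n\le\langle q_n,r_n\rangle/\mu\le\langle q_n,r_n\rangle$, and (11) forces $\|r_n\|\le2\sqrt{a_0}\|q_n\|$. So in all cases $\langle q_n,r_n\rangle\ge-2\sqrt{a_0}\|q_n\|^2$. Since $2a_0\le\sqrt{a_0}$, inequality (10) follows from (11).

Finally, $f(v_n,x^*)\le0$ by pseudomonotonicity, so (8) with $y=x^*$ gives $\xi_n(x^*)\ge0$. □

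**Lemma 4.** *We have $V\le Q+M$, hence $V^2\preceq Q^2$, and*

$$-\sum\langle q_n,d_{n+1}\rangle\succeq\frac\beta2Q^2+\frac{b(1+\theta)}2V^2. \tag{12}$$

*If $\theta_n\equiv\theta$, then (12) holds with $\simeq$.*

**Proof.** Continue $d_1,\dots,d_{N+1}$ by $\theta d_{N+1},\theta^2d_{N+1},\dots$. The resulting sequence has $\ell^2$-norm $D$. By (6) and Minkowski's inequality, $D\le\theta D+\beta Q+M$, which gives $V\le Q+M$.

Next, square the relation $\theta_nd_n+e_n=d_{n+1}+\beta q_n$ and sum over $n$. The terms containing $e_n$ are bounded in total by $M(1+D)$. Hence

$$-2\beta\sum\langle q_n,d_{n+1}\rangle\simeq\beta^2Q^2+\sum\big(\|d_{n+1}\|^2-\theta_n^2\|d_n\|^2\big).$$

The last sum is at least $(1-\theta^2)D^2-\theta^2\|d_0\|^2$, with equality if $\theta_n\equiv\theta$. Divide by $2\beta$ and use $D=bV$. □

Define $s_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$, so that $s_n=1+\theta_ns_{n+1}$ and $1\le s_n\le1/(1-\theta)$. Put

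$$\mathcal D=\sum s_{n+1}\Big[\mu A_n+\Big(1-\beta+\frac{\beta s_{n+1}}2\Big)\|q_n\|^2+(s_{n+1}-1)\langle q_n,d_{n+1}\rangle\Big].$$

**Lemma 5.** *If $\mathcal D\succeq\delta(P^2+Q^2)$ for some $\delta>0$, then Algorithm 1 converges.*

**Proof.** Let $w_n=u_n+(s_n-1)d_n$. By (6),

$$w_n-w_{n+1}=s_{n+1}(\beta q_n-e_n),\qquad w_{n+1}=z_n+(1-\beta)q_n+(s_{n+1}-1)d_{n+1}.$$

Fix $x^*\in EP(f,\mathcal K)$ and substitute these expressions into

$$\tfrac12\|w_n-x^*\|^2-\tfrac12\|w_{n+1}-x^*\|^2=\langle w_n-w_{n+1},w_{n+1}-x^*\rangle+\tfrac12\|w_n-w_{n+1}\|^2.$$

Summing over $n$, we obtain

$$\tfrac12\|w_{N+1}-x^*\|^2+\beta\sum s_{n+1}\xi_n(x^*)+\beta\mathcal D\le M(1+Q)+M\sum\|e_n\|\,\|w_{n+1}-x^*\|.$$

Let $W_N=\max_{n\le N+1}\|w_n-x^*\|$. The hypothesis on $\mathcal D$ gives, for all large $N$,

$$\tfrac12\|w_{N+1}-x^*\|^2+\beta\sum s_{n+1}\xi_n(x^*)+\tfrac{\beta\delta}2(P^2+Q^2)\le M(1+W_N).$$

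Since $W_N$ is nondecreasing, it follows that $W_N^2\le M(1+W_N)$, so $\{w_n\}$ is bounded. Therefore $\sum_ns_{n+1}\xi_n(x^*)<\infty$, and $\{p_n\}$ and $\{q_n\}$ are square summable. By Lemma 4, so is $\{d_n\}$. In particular, the sequences $w_n,u_n,\rho_n,v_n,z_n$ differ from one another by norm-null sequences.

By (8) and (9), for each $y\in\mathcal K$,

$$\liminf_n\lambda f(v_n,y)\ge\liminf_n\big(A_n+\mu^{-1}\langle q_n,y-z_n\rangle\big)\ge0. \tag{13}$$

By (Ψ3), every weak cluster point of $\{v_n\}$ solves (1).

Let $x,x'$ be two such cluster points. Then

$$\langle w_n-w_{n+1},x'-x\rangle=\beta s_{n+1}\big(\xi_n(x)-\xi_n(x')\big)-s_{n+1}\langle e_n,x'-x\rangle$$

is absolutely summable. Hence $\langle w_n,x'-x\rangle$ converges. Passing to the two subsequences gives $\langle x,x'-x\rangle=\langle x',x'-x\rangle$, so $x=x'$. □

**Remark 2.** Condition (Ψ3) is used only after (13). It may be replaced throughout by the assumption that $f$ is monotone and upper hemicontinuous in its first argument on $\mathcal K$. Indeed, (13) then gives $f(y,\bar x)\le0$ for every $y\in\mathcal K$ and every weak cluster point $\bar x$. For $y_s=\bar x+s(y-\bar x)$, convexity gives $0=f(y_s,y_s)\le sf(y_s,y)$. Letting $s\downarrow0$ yields $f(\bar x,y)\ge0$.

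We now improve on the one-step bounds of Lemma 3. Fix $t\ge0$, and put

$$\tau=t/b,\qquad k=\lceil\tau\rceil,\qquad\pi_j=\min\{1,\tau-j+1\}\quad(1\le j\le k).$$

The $\pi_j$ are nonincreasing, lie in $(0,1]$, and satisfy

$$\sum_j\pi_j=\tau,\qquad\sum_jj\pi_j=\int_0^\tau\lceil s\rceil\,ds\le\frac{\tau^2}2+\tau. \tag{14}$$

For $N\ge k$, define $S\ge0$ and $R$ by

$$S^2=Q^2+tV^2+(1-\beta)\tau\|q_N\|^2,$$

$$R=\sum\Omega(\rho_n,v_n;z_n,v_n)+\sum_{j=1}^k\pi_j\sum_{n=0}^{N-j}\Omega(\rho_n,v_{n+j};z_{n+j},z_{n+j-1}).$$

**Lemma 6.** *For every $t\ge0$,*

$$\mu\sum A_n\succeq\mu P^2-\mu\sqrt{1+t}\,PS+\tfrac12\Big[t(1-\theta)Q^2+t(1+\theta)V^2+(1-\beta)\tau\|q_N\|^2\Big]-\mu\lambda R.$$

**Proof.** Fix $n\le N$ and let $l=\min\{k,N-n\}$. Put $\pi_0=1$, $\alpha_i=\pi_i-\pi_{i+1}$ for $0\le i<l$, and $\alpha_l=\pi_l$. The $\alpha_i$ are nonnegative and sum to one. For any sequence $\{h_m\}$,

$$\sum_{i=0}^l\alpha_ih_{n+i}=h_n+\sum_{j=1}^l\pi_j(h_{n+j}-h_{n+j-1}). \tag{15}$$

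Let $y_n=\sum_i\alpha_iz_{n+i}$ and $\Delta_m=z_m-z_{m-1}$. Average (7) over the points $y=z_{n+i}$ and use (15):

$$\langle p_n,y_n-v_n\rangle\le A_n+\lambda\Omega(\rho_n,v_n;z_n,v_n)+\lambda\sum_{j=1}^l\pi_j\big[f(\rho_n,z_{n+j})-f(\rho_n,z_{n+j-1})\big].$$

By (8) at index $m$ with $y=z_{m-1}$,

$$\lambda\big[f(\rho_n,z_m)-f(\rho_n,z_{m-1})\big]\le\mu^{-1}\langle q_m,\Delta_m\rangle+\lambda\Omega(\rho_n,v_m;z_m,z_{m-1}).$$

Combine these two inequalities and sum over $n$. Each term $\langle q_m,\Delta_m\rangle$ with $k\le m\le N$ and $m\ge1$ receives total weight $\tau$, and the earlier terms do not depend on $N$. Since $y_n-v_n=p_n+(y_n-\rho_n)$, we get

$$\mu\sum A_n\succeq\mu P^2+\mu\sum\langle p_n,y_n-\rho_n\rangle-\tau\sum_{m=1}^N\langle q_m,\Delta_m\rangle-\mu\lambda R. \tag{16}$$

We estimate the two sums on the right. By (6) and (15),

$$y_n-\rho_n=\sum_{j=1}^l(b\pi_j)\frac{d_{n+j+1}}b-\beta q_n-(1-\beta)\sum_{i=0}^l\alpha_iq_{n+i}.$$

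The weights $b\pi_j$, $\beta$ and $(1-\beta)\alpha_i$ add up to at most $1+t$. The Cauchy–Schwarz inequality gives

$$\|y_n-\rho_n\|^2\le(1+t)\Big[\frac1b\sum_j\pi_j\|d_{n+j+1}\|^2+\beta\|q_n\|^2+(1-\beta)\sum_i\alpha_i\|q_{n+i}\|^2\Big].$$

Applying (15) to $h_m=\|q_m\|^2$ and telescoping, we find

$$\sum_n\sum_i\alpha_i\|q_{n+i}\|^2=Q^2+\sum_{j=1}^k\pi_j\big(\|q_N\|^2-\|q_{j-1}\|^2\big)\le Q^2+\tau\|q_N\|^2.$$

Since $\tau D^2/b=tV^2$, it follows that $\sum\|y_n-\rho_n\|^2\le(1+t)S^2$. Hence

$$\sum\langle p_n,y_n-\rho_n\rangle\ge-\sqrt{1+t}\,PS. \tag{17}$$

Next, $\Delta_m=d_{m+1}-(1-\beta)(q_m-q_{m-1})$ and $\langle q_m,q_m-q_{m-1}\rangle\ge\frac12(\|q_m\|^2-\|q_{m-1}\|^2)$. By (12),

$$-\sum_{m=1}^N\langle q_m,\Delta_m\rangle\succeq\frac\beta2Q^2+\frac{b(1+\theta)}2V^2+\frac{1-\beta}2\|q_N\|^2. \tag{18}$$

Insert (17) and (18) into (16), and use $\tau b=t$ and $\tau\beta=t(1-\theta)$. □

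**Lemma 7.** *(a) Under (Ψ5), $R\preceq cC(P^2+Q^2)$, where $C\ge1$ depends only on $\theta,\beta,t$.*

*(b) Under (Ψ6),*

$$R\preceq L\Big[P(P+Q)+\big(D+2(1-\beta)Q\big)\Big(\tau P+\big(\tfrac{\tau^2}2+3\tau\big)D\Big)\Big].$$

**Proof.** Over the index ranges occurring in $R$, the sequences $\{r_m\}$ and $\{\Delta_m\}$ have $\ell^2$-norms at most $P+Q$ and $D+2(1-\beta)Q$, respectively.

(a) By (6),

$$\rho_n-z_{n+j-1}=\beta q_n+(1-\beta)q_{n+j-1}-\sum_{i=2}^jd_{n+i}.$$

As a sequence in $n$, this has $\ell^2$-norm at most $Q+\tau D$. Applying (5) to each term of $R$ gives

$$R\le c\Big[P^2+2(P+Q)^2+\tau\big((Q+\tau D)^2+(P+Q)^2+(D+2Q)^2\big)\Big].$$

Now use $D\le bQ+M$.

(b) We have

$$\rho_n-v_{n+j}=p_{n+j}-\sum_{i=1}^jd_{n+i}+\theta_nd_n-\theta_{n+j}d_{n+j}+e_n-e_{n+j}.$$

As a sequence in $n$, this has $\ell^2$-norm at most $P+(j+2)D+M$. Apply (Ψ6), the Cauchy–Schwarz inequality and (14). □

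**Theorem 1.** *Assume (Ψ1)–(Ψ4) and $EP(f,\mathcal K)\ne\emptyset$. Let $\theta_n\equiv\theta\in[0,1)$, and let $\Gamma$ be given by (4). Algorithm 1 converges in each of the following cases.*

*(i) $a_0=\lambda\max\{c_1,c_2\}<\frac12$ and $\Gamma+\mu\min\{\frac12,3\sqrt{a_0}\}<1$. In particular, this holds for all small $\lambda$ when $\Gamma<1$.*

*(ii) Condition (Ψ5) holds, $\mu\Gamma<1$ and $\lambda c\le\eta$. Here $c$ is the constant of Lemma 2, and $\eta>0$ depends only on $\theta,\beta,\mu$.*

*(iii) Condition (Ψ6) holds, $\beta=1$, $\lambda L<1$ and*

$$\mu<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}\cdot\frac{1-\lambda L}{1+10\lambda L}. \tag{19}$$

**Proof.** We verify the hypothesis of Lemma 5. Here $s_n\equiv1/(1-\theta)$, and $\Gamma-\frac\beta2=\frac{\beta\theta(1+\theta)}{2(1-\theta)^2}\ge0$. The equality case of Lemma 4 gives

$$(1-\theta)\mathcal D\simeq\mu\sum A_n+\Big(1-\frac\beta2\Big)Q^2-\Big(\Gamma-\frac\beta2\Big)V^2. \tag{20}$$

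(i) By (20) and $V^2\preceq Q^2$, we have $(1-\theta)\mathcal D\succeq\mu\sum A_n+(1-\Gamma)Q^2$. Use (9) if $3\sqrt{a_0}\ge\frac12$, and (10) otherwise. In either case $\mathcal D\succeq\delta'(\sum\|r_n\|^2+Q^2)$ for some $\delta'>0$. This suffices, because $P^2\le2\sum\|r_n\|^2+2Q^2$.

(ii) If $\Gamma<\frac12$, part (i) applies with any $\eta<\frac12$. So let $\Gamma\ge\frac12$ and choose $t=2\Gamma-1$. Inserting Lemma 6 into (20) and collecting terms, we obtain

$$(1-\theta)\mathcal D\succeq\mu P^2-\mu\sqrt{2\Gamma}\,PS+\tfrac12S^2+\tfrac12\big(t(1-\theta)+1-\beta\big)(Q^2-V^2)-\mu\lambda R.$$

Since $Q^2\succeq V^2$, it follows that

$$(1-\theta)\mathcal D\succeq\mu P^2-\mu\sqrt{2\Gamma}\,PS+\tfrac12S^2-\mu\lambda R. \tag{21}$$

The quadratic form in $(P,S)$ is positive definite precisely when $\mu\Gamma<1$. Let $2\delta$ be its least eigenvalue. Since $S\ge Q$, Lemma 7(a) gives

$$(1-\theta)\mathcal D\succeq(2\delta-\mu\lambda cC)(P^2+Q^2).$$

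Thus $\eta=\delta/(\mu C)$ works.

(iii) For $\beta=1$ we have $\Gamma\ge\frac12$, so (21) holds with $t=2\Gamma-1=(b-1)(2b-1)$. Put $\nu=1+t=2\Gamma$ and $a=\lambda L$. Lemma 7(b) becomes

$$R\preceq L\Big[P^2+P(Q+tV)+\big(\tfrac{t^2}2+3tb\big)V^2\Big].$$

We claim that $2tb\le\nu^2$. If $t\le1$, this follows from $b\le1+t$. If $t\ge1$, then $b\ge\frac32$, so $b\le1+t/2$, and the claim follows again. Hence $\frac{t^2}2+3tb\le2\nu^2$.

Moreover, $Q+tV\le\sqrt\nu\,S$ and $\nu V^2\preceq S^2$. Therefore $R\preceq L(P^2+\sqrt\nu\,PS+2\nu S^2)$, and (21) gives

$$(1-\theta)\mathcal D\succeq\mu(1-a)P^2-\mu(1+a)\sqrt\nu\,PS+\big(\tfrac12-2\mu a\nu\big)S^2.$$

This form is positive definite when $\mu\Gamma(1+10a-7a^2)<1-a$, which follows from (19). □

**Remark 3.** Part (i) is the one-step argument of [9,10] combined with (9) and (10). For $\theta=0$ and $\mu<1$, it gives the conclusion of [7, Theorem 1] with constant relaxation and any constant stepsize $\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$. Parts (ii) and (iii) are the ones that go beyond $\Gamma<1$.

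The next theorem removes the cap (3) without any regularity assumption on the sequence $\{\theta_n\}$.

**Theorem 2.** *Assume (Ψ1)–(Ψ4) and $EP(f,\mathcal K)\ne\emptyset$. Let $\theta\in[0,1)$ and $\beta\in(0,1]$, and let $\{\theta_n\}$ be any sequence in $[0,\theta]$.*

*(i) If (Ψ6) holds and $\lambda L<1$, there is $\mu^*>0$, depending only on $\theta,\beta,\lambda L$, such that Algorithm 1 converges for every $\mu\le\mu^*$.*

*(ii) If (Ψ5) holds, there are $\eta',\mu^*>0$, depending only on $\theta,\beta$, such that Algorithm 1 converges whenever $\lambda c\le\eta'$ and $\mu\le\mu^*$.*

**Proof.** In (i) we may take $c_1=c_2=L/2$, and in (ii) we will choose $\eta'\le\frac12$. So in both cases $a_0\le\frac12$, and (9) gives $\mu A_n+\frac12\|q_n\|^2\ge0$. Since $s_{n+1}\ge1$ and $1-\beta+\beta s_{n+1}/2\ge\frac12$, we obtain

$$\mathcal D\ge\mu\sum A_n-\frac{QD}{(1-\theta)^2}\succeq\mu\sum A_n-\frac b{(1-\theta)^2}Q^2.$$

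Choose $t$ so that $\frac12t(1-\theta)=1+b/(1-\theta)^2$. This choice does not depend on $\mu$ or $\lambda$. Below, $C_1$ and $C_2$ depend only on $\theta$ and $\beta$.

Lemma 4 gives $\sqrt{1+t}\,S\le C_1Q+M$, so Lemma 6 yields

$$\mathcal D\succeq\mu P^2-\mu C_1PQ+Q^2-\mu\lambda R.$$

In case (i), Lemma 7(b) then gives

$$\mathcal D\succeq\mu(1-\lambda L)P^2-\mu C_2PQ+(1-\mu C_2)Q^2.$$

In case (ii), take $\eta'=1/(2C)$ with $C$ from Lemma 7(a). Then

$$\mathcal D\succeq\tfrac\mu2P^2-\mu C_1PQ+\big(1-\tfrac\mu2\big)Q^2.$$

Both forms are positive definite for all sufficiently small $\mu>0$, so Lemma 5 applies. □

**Remark 4.** In Theorem 1(ii) with $\Gamma\ge\frac12$, which includes $\beta=1$, the constant $c$ need not be known. Start from any $\lambda>0$. After iteration $n$, test (5), with $\eta/\lambda$ in place of $c$, at the quadruples

$$(\rho_n,v_n;z_n,v_n)\quad\text{and}\quad(\rho_{n-j},v_n;z_n,z_{n-1}),\qquad1\le j\le\min\{k,n\}.$$

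Halve $\lambda$ if any test fails. By Lemma 2 this happens only finitely often. The proof uses $c$ only at these quadruples, so it applies to the iterates after the last halving.

## 4. Applications of the Main Results

Consider the variational inequality problem of finding $x^*\in\mathcal K$ such that $\langle Gx^*,y-x^*\rangle\ge0$ for all $y\in\mathcal K$. We assume:

- **(G1)** $G$ is pseudomonotone on $\mathcal K$, and the problem has a solution.
- **(G2)** $G:\mathcal E\to\mathcal E$ is $L$-Lipschitz.
- **(G3)** Either $G$ is monotone on $\mathcal K$, or $\limsup_n\langle Gx_n,y-x_n\rangle\le\langle Gx,y-x\rangle$ whenever $x_n,y\in\mathcal K$ and $x_n\rightharpoonup x$.

**Corollary 1.** *Assume (G1)–(G3). Let $0<\lambda<1/L$, $\theta\in[0,1)$ and $\mu\in(0,1]$, and define*

$$\rho_n=u_n+\theta_n(u_n-u_{n-1}),\qquad v_n=P_{\mathcal K}(\rho_n-\lambda G\rho_n),\qquad u_{n+1}=P_{\mathcal K}(\rho_n-\mu\lambda Gv_n). \tag{22}$$

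*Then $\{u_n\}$ converges weakly to a solution in each of the following cases:*

*(i) $\theta_n\equiv\theta$ and (19) holds, for instance $\mu\le(1-\theta)^2(1-\lambda L)/11$;*

*(ii) $\theta_n\in[0,\theta]$ is arbitrary and $\mu\le\mu^*(\theta,\lambda L)$.*

**Proof.** For $f(x,y)=\langle Gx,y-x\rangle$, we have $\Omega(x,x';y,y')=\langle Gx-Gx',y-y'\rangle$, so (Ψ6) holds. Algorithm 1 with $\beta=1$ and $e_n=0$ is (22). Apply Theorem 1(iii), Theorem 2(i) and Remark 2. □

Next, recall that $T:\mathcal E\to\mathcal E$ is a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, if for all $x,y\in\mathcal E$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2.$$

**Corollary 2.** *Let $T$ be such a map, with $T(\mathcal K)\subset\mathcal K$ and with a fixed point in $\mathcal K$. Put $G=I-T$ and $L=2/(1-\kappa)$. Under the parameter conditions of Corollary 1, the sequence (22) converges weakly to a fixed point of $T$ in $\mathcal K$.*

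**Proof.** The definition is equivalent to $\langle Gx-Gy,x-y\rangle\ge\frac{1-\kappa}2\|Gx-Gy\|^2$. Hence $G$ is monotone and $L$-Lipschitz. A point $x\in\mathcal K$ solves the variational inequality if and only if $x=P_{\mathcal K}(Tx)=Tx$. Apply Corollary 1. □

## 5. Examples

The examples below are verified analytically. The first explains why we replaced the stepsize rule of [7].

**Example 1.** That rule is

$$\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu f(v_n,z_n)}{f(\rho_n,z_n)-f(\rho_n,v_n)-c_1\|\rho_n-v_n\|^2-c_2\|z_n-v_n\|^2+1}\Big\}.$$

Take $\mathcal K=\mathcal E=\mathbb R$ and $f(x,y)=x(y-x)$. Then $c_1=c_2=\frac12$, and the only solution is $0$. Choose the admissible data $\theta=0$, $\beta_n=1$, $\sigma=\lambda_0=\frac12$, $\mu=\frac14$ and $u_0=1$.

If $0<u_n\le1$ and $0<\lambda_n\le\frac12$, then $v_n=(1-\lambda_n)u_n$ and $0<z_n-v_n\le\lambda_nu_n$. The numerator lies in $(0,\lambda_n/4]$, and the denominator is at least $\frac12$. Hence

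$$0<\lambda_{n+1}\le\lambda_n/2,\qquad(1-\lambda_n/4)u_n\le u_{n+1}\le u_n.$$

By induction, $\sum_n\lambda_n\le1$ and $u_n\ge\frac34$ for all $n$. Thus [7, Theorem 1] does not hold with its original stepsize rule.

For the remaining examples, let $\mathcal K=\mathcal E=\mathbb C$ with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Take $\theta_n\equiv\theta$, $e_n=0$ and $u_{-1}=u_0\ne0$.

**Lemma 8.** *Fix $\gamma>0$ with $\gamma\Gamma>1$. Suppose that $z_n=(1-\zeta)\rho_n$ for all $n$, where $\zeta=\gamma(i\omega+\omega^2)+O(\omega^3)$ as $\omega\downarrow0$. Then $\{u_n\}$ is unbounded for all small $\omega>0$.*

**Proof.** The iterates satisfy a linear recurrence with characteristic equation

$$\chi^2=(1-\beta\zeta)\big((1+\theta)\chi-\theta\big).$$

At $\zeta=0$ the roots are $1$ and $\theta$. The root $\chi_1$ near $1$ is therefore analytic in $\zeta$, and substitution gives

$$\chi_1=1-b\zeta-\frac{\theta^2b^2}{1-\theta}\zeta^2+O(\zeta^3),\qquad\log\chi_1=-b\zeta-b\Gamma\zeta^2+O(\zeta^3).$$

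Thus $\log|\chi_1|=b\gamma(\gamma\Gamma-1)\omega^2+O(\omega^3)>0$ for small $\omega$. The other root $\chi_2$ is near $\theta$, so $\chi_2\ne1$. Hence $u_n-\chi_2u_{n-1}=\chi_1^n(1-\chi_2)u_0$ is unbounded. □

**Example 2.** Let $f(x,y)=\frac\omega\lambda\langle ix,y-x\rangle$. This bifunction is monotone, satisfies (Ψ1)–(Ψ6) with $L=\omega/\lambda$, and has the unique solution $0$. We have $v_n=(1-i\omega)\rho_n$ and $z_n=\rho_n-\mu i\omega v_n$. Hence $\zeta=\mu(i\omega+\omega^2)$, and Lemma 8 applies with $\gamma=\mu$ whenever $\mu\Gamma>1$.

**Example 3.** Let $0<\mu<1$, $\psi(s)=\max\{s,s/\mu\}$ and

$$f(x,y)=\frac\omega\lambda\,\psi(\langle ix,y\rangle).$$

The function $\psi$ is convex and preserves signs, and $\langle ix,y\rangle=-\langle iy,x\rangle$. So (Ψ1), (Ψ3) and (Ψ4) hold, and $0$ is the only solution. Moreover, $\psi$ is subadditive, $\psi(s)\le|s|/\mu$, and

$$\langle ix,z\rangle=\langle ix,y\rangle+\langle iy,z\rangle+\langle i(x-y),z-y\rangle.$$

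Hence (Ψ2) holds with $c_1=c_2=\omega/(2\mu\lambda)$. Condition (Ψ5) fails, because $f(x,y)+f(y,x)$ is a positive multiple of $|\langle ix,y-x\rangle|$.

The first step gives $v_n=(1-i\omega)\rho_n$, since $\langle i\rho_n,v_n\rangle\le0$ and $\psi$ has slope $1$ on the negative axis. For $\mu(1+\omega^2)\le1$, the second step gives

$$z_n=\rho_n-\frac{i\omega}{1+\omega^2}\,v_n.$$

Indeed, this point satisfies $\langle iv_n,z_n\rangle=0$, and $1/(1+\omega^2)\in[\mu,1]=\mu\,\partial\psi(0)$, which is the optimality condition. Thus $\zeta=(i\omega+\omega^2)/(1+\omega^2)$ does not depend on $\mu$, and Lemma 8 applies with $\gamma=1$ whenever $\Gamma>1$.

**Theorem 3.** *Fix $\theta\in[0,1)$, $\beta,\mu\in(0,1]$ and $\lambda>0$. Consider Algorithm 1 with $\theta_n\equiv\theta$ and $e_n=0$.*

*(i) If $\mu\Gamma>1$, its iterates are unbounded for some solvable monotone linear variational inequality in the plane.*

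*(ii) If $\Gamma>1$, its iterates are unbounded for some solvable problem in the plane satisfying (Ψ1)–(Ψ4).*

*In both cases the Lipschitz-type constants can be taken arbitrarily small.*

**Proof.** For (i), and for (ii) with $\mu=1$, use Example 2. For (ii) with $\mu<1$, use Example 3. The constants tend to zero with $\omega$. □

For $\beta=1$, Theorems 1 and 3 give the following picture for sufficiently small stepsizes. The cases of equality are not decided here.

| Class of bifunctions | Always converges if | Can diverge if |
|---|---|---|
| (Ψ1)–(Ψ4) | $\theta<\frac13$ | $\theta>\frac13$ |
| (Ψ1)–(Ψ5) | $\mu<\dfrac{2(1-\theta)^2}{1-\theta+2\theta^2}$ | $\mu>\dfrac{2(1-\theta)^2}{1-\theta+2\theta^2}$ |
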